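# A Short Proof of the Newton Decrement Bound for Feasible LMIs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Projective Method looks for a solution of an $n\times n$ linear matrix inequality (LMI) $A(y)\prec0$ by applying Newton's method to $-\log\det S$, where $S=I-A(y)$. The key estimate of Zhang and Lavaei states that, for a strictly feasible LMI, the squared Newton decrement lies between $n/(\kappa_S[\mathrm{cond}(S)]^2)$ and $n$. Here $\kappa_S$ is the smallest condition number of a feasible matrix. We prove this by evaluating a least-squares objective at one point, without duality or barrier theory. The argument also improves the lower bound to $4Kn/(K+1)^2\ge n/K$, where $K=\kappa_S\,\mathrm{cond}(S)$, and diagonal examples attain the improved bound. We then show that two clauses of the accompanying line-search theorem fail as printed, and prove a corrected version for exact Newton directions.**

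## I. Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_m$, the homogeneous LMI feasibility problem is to

$$\text{find } y\in\mathbb R^m \text{ such that } A(y)\equiv\sum_{i=1}^m y_iA_i\prec0. \tag{1}$$

Zhang and Lavaei [1] solve large sparse instances with a variant of the Projective Method of Gahinet and Nemirovski [2]. Their algorithm takes Newton steps on $g(y)=-\log\det S$, where $S=I-A(y)\succ0$.

The main estimate in their analysis [1, Theorem 3] concerns the squared Newton decrement $\delta^2$. If (1) has a solution, and $\kappa_S$ is the smallest condition number of $-A(u)$ over all solutions $u$, then

$$\frac{n}{\kappa_S[\mathrm{cond}(S)]^2}\le\delta^2\le n. \tag{2}$$

Their proof of the lower bound passes through a change of metric, two semidefinite relaxations, and a Lagrangian dual. The upper bound is quoted from the theory of self-concordant barriers.

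### A. Contributions

**One trial point proves the estimate.** The number $n-\delta^2$ is the squared distance from the identity matrix to a subspace. It is nonnegative, which gives the upper bound in (2). A solution of (1) supplies a point of that subspace, which gives the lower bound. Section III contains the complete proof and relies on no cited result.

**The shorter proof gives a sharp bound.** Theorem 1 has the same hypotheses as (2), but it removes the square on $\mathrm{cond}(S)$ and improves the constant. Section V-A gives examples with equality.

**The guaranteed decrease per step has order $\delta$.** The companion result [1, Theorem 2] asserts that the line search decreases $g$ by a fixed multiple of $\delta^2$, and gives a criterion for a unit step. Section V-B gives a counterexample to both clauses. Theorem 2 proves the statement with $\delta$ in place of $\delta^2$ and the largest permitted step in place of the unit step. It applies to exact Newton directions at iterates where neither stopping test succeeds.

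All of these results concern a single Newton step. We make no claim about the total running time, whose linear estimate in [1] presumes a bounded number of steps.

### B. Related work

**The decrement bound.** The only earlier proof of (2) that we know of is [1, Appendix B]. Its last step inserts a rescaled feasible matrix into an auxiliary least-squares problem, and we borrow that idea. Our observation is that the insertion can be made in the Newton subproblem itself, so that the preceding steps are unnecessary.

**Newton directions as projections.** Projection in the local metric is the basis of [2], and it is a standard description of Newton's method on a subspace; see, for example, [3]. The identity (7) below is recorded in [1, Section III-A]. We derive it again to keep the proof self-contained.

**Kantorovich-type inequalities.** The factor $4K/(K+1)^2$ is the classical one from the Kantorovich and Pólya–Szegő inequalities [4]. We obtain it by centering a spectrum at $1$, as one does to choose the best parameter in Richardson's iteration [5, Chapter 4].

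**Line search.** Eigenvalue expansions along the search direction are standard in determinant maximization [6]. Our proof of Theorem 2 follows the usual backtracking argument [7, Section 9.6.4] and shortens [1, Appendix A], from which we take an integral formula for $x-\log(1+x)$.

## II. Problem Description

We write $X\bullet Y=\operatorname{tr}(XY)$ and $\|X\|_F^2=X\bullet X$ for symmetric matrices, and $\mathrm{cond}(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$ for $X\succ0$. Set $g(y)=-\log\det(I-A(y))$ when $I-A(y)\succ0$, and $g(y)=+\infty$ otherwise.

Fix any $y$ with $S=I-A(y)\succ0$. The Newton direction $\Delta y$ and the decrement $\delta\ge0$ are defined by

$$\nabla^2g(y)\Delta y=-\nabla g(y),\qquad \delta^2=-\nabla g(y)^T\Delta y=\Delta y^T\nabla^2g(y)\Delta y. \tag{3}$$

The $A_i$ need not be linearly independent. We will see that $\Delta y$ always exists and that $\delta$ does not depend on its choice.

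We call (1) *feasible* if it has a solution, and in that case define

$$\kappa_S=\min\{\mathrm{cond}(F):F=-A(u)\succ0,\ u\in\mathbb R^m\}. \tag{4}$$

This is the quantity in the displayed definition of [1, Theorem 3]. Despite its subscript, it depends only on the data. The minimum is attained: by scaling, it is the minimum of $\lambda_{\max}(F)$ over the closed set $\{F\in\operatorname{range}A:F\succeq I\}$, on which $\lambda_{\max}$ has bounded sublevel sets.

## III. Main Ideas

### A. The decrement as a least-squares residual

Define the linear map $B(u)=-S^{-1/2}A(u)S^{-1/2}$. Since $I-A(y+u)=S^{1/2}(I+B(u))S^{1/2}$, we have

$$g(y+u)-g(y)=-\log\det(I+B(u)) \tag{5}$$

whenever $I+B(u)\succ0$. Applying $-\log(1+x)=-x+x^2/2+O(|x|^3)$ to the eigenvalues of $B(u)$ gives

$$\nabla g(y)^Tu=-\operatorname{tr}B(u),\qquad u^T\nabla^2g(y)u=\|B(u)\|_F^2. \tag{6}$$

Therefore

$$\|I-B(u)\|_F^2=n+2\nabla g(y)^Tu+u^T\nabla^2g(y)u.$$

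The left side is a linear least-squares objective, so it has a minimizer. The right side shows that the minimizers are exactly the Newton directions in (3), and that the minimum is $n-2\delta^2+\delta^2$. Thus

$$n-\delta^2=\min_{u\in\mathbb R^m}\|I-B(u)\|_F^2. \tag{7}$$

### B. A feasible point as a trial solution

Every choice of $u$ in (7) gives a lower bound on $\delta^2$. If $u$ solves (1), then $B(u)$ is positive definite, and we can scale it so that its eigenvalues lie in an interval centered at $1$ with radius less than $1$.

**Theorem 1.** *Suppose that (1) is feasible. Let $y$ be any point with $S=I-A(y)\succ0$, and put $K=\kappa_S\,\mathrm{cond}(S)$. Then*

$$\frac{4K}{(K+1)^2}\,n\le\delta^2\le n. \tag{8}$$

*Proof:* By (4), we can choose $u$ with $I\preceq-A(u)\preceq\kappa_SI$. Multiplying on both sides by $S^{-1/2}$ gives

$$\frac{1}{\lambda_{\max}(S)}I\preceq S^{-1}\preceq B(u)\preceq\kappa_SS^{-1}\preceq\frac{K}{\lambda_{\max}(S)}I.$$

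For $v=\frac{2\lambda_{\max}(S)}{K+1}u$, the eigenvalues of $B(v)$ therefore lie in $[\frac{2}{K+1},\frac{2K}{K+1}]$, so each is within $\frac{K-1}{K+1}$ of $1$. By (7),

$$0\le n-\delta^2\le\|I-B(v)\|_F^2\le n\left(\frac{K-1}{K+1}\right)^2,$$

which rearranges to (8). ∎

Since $K+1\le2K$ and $\mathrm{cond}(S)\ge1$, we have

$$\frac{4K}{(K+1)^2}\,n\ \ge\ \frac{n}{\kappa_S\,\mathrm{cond}(S)}\ \ge\ \frac{n}{\kappa_S[\mathrm{cond}(S)]^2}.$$

This proves (2) in full.

The square in (2) comes from leaving the Newton metric. The proof in [1] loses a factor $\lambda_{\min}(S)^2$ in passing to the unweighted Frobenius norm, and a factor $\lambda_{\max}(S)^{-2}$ in relaxing $S^{-1}$ to a matrix variable. Duality is then used to estimate the relaxed problem. Working directly with (7) avoids all three steps.

## IV. Progress per Newton Step

We now turn the decrement into a decrease of $g$. Let

$$D=B(\Delta y),\qquad\alpha=-\lambda_{\min}(D),\qquad\beta=\lambda_{\max}(D).$$

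By (7), $D$ is the orthogonal projection of $I$ onto the range of $B$. By (3) and (6),

$$\operatorname{tr}D=\|D\|_F^2=\delta^2,\qquad\text{and hence}\quad\alpha\le\delta,\quad\beta\le\delta. \tag{9}$$

The Projective Method has two stopping tests. If $\alpha<0$, then $\Delta y$ solves (1). If $\beta<1$, then $X=S^{-1/2}(I-D)S^{-1/2}$ is positive definite, and $A_i\bullet X=0$ for all $i$ because $I-D$ is orthogonal to the range of $B$. Such an $X$ certifies that (1) has no solution.

If neither test succeeds, the algorithm of [1] performs a line search with parameters $\kappa>1$, $\gamma\in(0,1/2)$ and $\rho\in(0,1)$. It sets

$$t_{\max}=\min\left\{1,\frac{\kappa-1}{\alpha\kappa+\beta}\right\} \tag{10}$$

and accepts the first $t$ in the sequence $t_{\max},\rho t_{\max},\rho^2t_{\max},\dots$ that satisfies the Armijo condition

$$g(y+t\Delta y)-g(y)\le-\gamma t\delta^2. \tag{11}$$

**Theorem 2.** *Let $\Delta y$ solve (3) exactly, and suppose that $\alpha\ge0$ and $\beta\ge1$. Then the line search accepts a step $t$ with*

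$$\frac{\rho t_{\max}}{1+t_{\max}}\le t\le t_{\max},\qquad g(y+t\Delta y)-g(y)\le-\gamma\rho\,\frac{\kappa-1}{2\kappa}\,\delta.$$

*If also $\alpha\le1/2-\gamma$, then $t=t_{\max}$.*

*Proof:* See the Appendix. ∎

The statement printed in [1, Theorem 2] has $\delta^2$ where we have $\delta$, and $t=1$ where we have $t=t_{\max}$. The first difference may be a misprint, since the step-size bound derived in [1, Appendix A] has order $1/\delta$.

When (1) is feasible, Theorems 1 and 2 show that each such step decreases $g$ by at least

$$\gamma\rho\,\frac{\kappa-1}{2\kappa}\sqrt{\frac{n}{\kappa_S\,\mathrm{cond}(S)}}. \tag{12}$$

Section V-B shows that the order $\sqrt n$ cannot be improved, even when both condition numbers are bounded.

## V. Examples

### A. Equality in Theorem 1

Choose $k>1$ and $c\ge1$ such that $K=kc$ is rational, say $K=q/p$ with positive integers $p,q$. Take $n=p+q$, $m=1$, and

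$$A_1=-\operatorname{diag}(kI_p,I_q),\qquad y=-\frac{c-1}{K-1}.$$

Then $\kappa_S=k$, and $S=\frac{k-1}{K-1}\operatorname{diag}(I_p,cI_q)\succ0$ has condition number $c$. The range of $B$ is spanned by $W=\operatorname{diag}(KI_p,I_q)$. Projecting $I$ onto this line gives

$$\delta^2=\frac{(\operatorname{tr}W)^2}{\|W\|_F^2}=\frac{(2q)^2}{q(K+1)}=\frac{4K}{(K+1)^2}\,n.$$

Thus, in suitable dimensions, the lower bound in (8) is attained in the domain of $g$ for a dense set of pairs $(\kappa_S,\mathrm{cond}(S))$. For $c=1$ it is attained at the algorithm's starting point $y=0$. The upper bound is attained when $A_1=-I$.

### B. The corrections in Theorem 2 are necessary

For an integer $b\ge2$, let $r=12b^2-4b$ and $n=b^2+r+2\le13b^2$. Define

$$D_0=\operatorname{diag}\left(b,\,2I_{b^2},\,\tfrac12I_r,\,0\right),\qquad F=\operatorname{diag}(\theta I_{b^2+1},\,I_{r+1}),$$

where $\theta=(6b^2-2b+1)/(b^2+b-1)\in[1,6]$. Take $m=2$, $A_1=-D_0$ and $A_2=-F$. This instance is feasible, with $\kappa_S\le6$.

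At the starting point $y=0$ we have $S=I$, and the range of $B$ is spanned by $D_0$ and $F$. Moreover,

$$\begin{aligned}(I-D_0)\bullet D_0&=-b(b-1)-2b^2+r/4=0,\\ (I-D_0)\bullet F&=-\theta(b^2+b-1)+r/2+1=0.\end{aligned}$$

Hence the projection of $I$ is $D=D_0$, so $\alpha=0$ and $\beta=b$. Neither stopping test succeeds, and (10) gives $t\le(\kappa-1)/b$. By (5), (9) and $\log(1+x)\le x$,

$$g(0)-g(t\Delta y)\le t\delta^2\le\frac{\kappa-1}{b}\,\delta^2. \tag{13}$$

Fix any admissible $\kappa,\gamma,\rho$, and take $b>2\kappa/(\gamma\rho)$. Then the decrease in (13) is smaller than $\gamma\rho\frac{\kappa-1}{2\kappa}\delta^2$. Also $t<1$, although $\alpha\le1/2-\gamma$. Both clauses of [1, Theorem 2] therefore fail as printed.

Finally, $\delta^2\le n$ and $b\ge\sqrt{n/13}$, so the decrease in (13) is at most $(\kappa-1)\sqrt{13n}$. This matches the order of (12).

## VI. Conclusions

For a strictly feasible LMI, the Zhang–Lavaei bound on the Newton decrement follows from inserting one rescaled solution into the Newton least-squares problem. The same step yields the sharp lower bound $4Kn/(K+1)^2$. When $K$ is bounded, $\delta^2$ has order $n$, as stated in [1]. With exact Newton directions and the step cap (10) with fixed parameters, the worst-case decrease in one step then has order $\sqrt n$.

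## Appendix

### Proof of Theorem 2

For $0\le a<1$ and $x\ge-a$, we have

$$x-\log(1+x)=x^2\int_0^1\frac{s}{1+sx}\,ds\le\frac{x^2}{2(1-a)}.$$

Let $t>0$ satisfy $t\alpha<1$. Sum this inequality over the eigenvalues of $tD$, with $a=t\alpha$. By (5) and (9),

$$g(y+t\Delta y)-g(y)\le-t\delta^2\left(1-\frac{1}{2(1/t-\alpha)}\right).$$

It follows that (11) holds whenever

$$1/t\ge\alpha+\gamma+1/2. \tag{14}$$

Indeed, (14) implies $t\alpha<1$ and makes the expression in parentheses at least $2\gamma/(1+2\gamma)\ge\gamma$.

If $\alpha\le1/2-\gamma$, then every $t\in(0,1]$ satisfies (14), so the first trial step $t_{\max}$ is accepted.

In general, put $t_*=t_{\max}/(1+t_{\max})$. Equation (10) gives $1/t_{\max}\ge\alpha$, so $1/t_*\ge\alpha+1$, and every $t\in(0,t_*]$ satisfies (14). Every rejected step therefore exceeds $t_*$. Since also $t_{\max}>t_*$, the accepted step lies in $[\rho t_*,t_{\max}]$.

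Finally, (9) gives $\alpha\le\delta$ and $1\le\beta\le\delta$, so

$$\frac1{t_*}=1+\max\left\{1,\frac{\alpha\kappa+\beta}{\kappa-1}\right\}\le\delta+\frac{\kappa+1}{\kappa-1}\,\delta=\frac{2\kappa}{\kappa-1}\,\delta.$$

Substituting $t\ge\rho t_*\ge\rho(\kappa-1)/(2\kappa\delta)$ into (11) gives the stated decrease. ∎
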